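\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fE}{\mathfrak E}
\newcommand{\fG}{\mathfrak G}
\newcommand{\fH}{\mathfrak H}
\newcommand{\fI}{\mathfrak I}
\newcommand{\fS}{\mathfrak S}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\tr}{\operatorname{tr}}

\title[Almost sure growth of mean-field social systems]{Almost Sure Growth of Linear Mean-Field Social Systems with Nondegenerate Multiplicative Noise: Feedback Loops and Fractional Moments}
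\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the realized states of $N$ linear agents with independent multiplicative noises, where the state-average enters both drift and diffusion. Such systems are the homogeneous closed loops of linear-quadratic-Gaussian (LQG) social optimization. We assume that the coefficients are constant and that no nonzero configuration is free of noise. We prove that the top almost sure Lyapunov exponent converges as $N\to\infty$, and we identify the limit. It is the largest of three numbers: the exponent of an isolated agent, the largest real part of an eigenvalue created by the drift coupling, and the largest value of finitely many feedback loops. The value of a loop is computed from moment Lyapunov exponents of the irreducible parts of one agent, with orders at most two and harmonic mean one. No positivity, irreducibility or weak coupling is required. In suitable state dimension, a state-average in the diffusion can make any of the moment orders $2/3,\,1/2,\,2/5,\dots$ the one that decides almost sure stability.
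\end{abstract}

\maketitle

\section{Introduction}

Let $W_1,\dots,W_N$ be independent scalar Brownian motions on $(\Omega,\mathcal F,\PP)$, with augmented filtration $\{\mathcal F_t\}$. Qiu, Huang and Xie \cite{QHX} consider $N$ cooperating agents with dynamics
\begin{equation}\label{open}
dx_i=(A_\circ x_i+Bu_i+Fx^{(N)})dt+(C_\circ x_i+Du_i+\tilde Fx^{(N)})dW_i,\quad x_i(0)=\xi_0\in\R^n,
\end{equation}
where $x^{(N)}=\frac1N\sum_ix_i$. The agents minimize the social cost
\begin{equation}\label{cost}
\frac12\sum_{i=1}^N\E\Big\{\int_0^T\big(|x_i-\Gamma x^{(N)}-\eta|_Q^2+|u_i|_R^2\big)dt+|x_i(T)-\bar\Gamma x^{(N)}(T)-\bar\eta|_G^2\Big\}.
\end{equation}
The decentralized control of \cite{QHX} has the form $u_i=\Theta_1x_i+\Theta_2$. With $A=A_\circ+B\Theta_1$ and $C=C_\circ+D\Theta_1$, the homogeneous part of the realized state equation is
\begin{equation}\label{sys}
dx_i=(Ax_i+Fx^{(N)})dt+(Cx_i+\tilde Fx^{(N)})dW_i,\qquad 1\le i\le N.
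\end{equation}
It governs the realized state when $\Theta_2=0$, and the difference of two realized states in general. We ask at what exponential rate a single realization of a large population \eqref{sys} grows or decays.

Two features of \eqref{sys} make this question delicate.
\begin{itemize}
\item The noise is multiplicative. Expected costs are then dominated by rare paths, and different moments of the state grow at different rates.
\item The state-average enters the diffusion. One agent with an unusually large state raises the volatility of all the others, and one of those may in turn become unusually large.
\end{itemize}

Social optima are usually assessed in expectation, as in \cite{HCM,QHX}. For multiplicative noise, asymptotic solvability is treated in \cite{HY}, stabilization in \cite{WZ}, and estimates uniform in time in \cite{BJ}. These are mean-square theories.

Pathwise growth has mainly been studied for scalar units, in statistical physics. The case $n=1$, $F>0$, $\tilde F=0$ of \eqref{sys} is the wealth model of Bouchaud and M\'ezard \cite{BM}. The closest work concerns globally coupled maps. Takeuchi et al.\ \cite{TCGPT} argued heuristically that the limiting exponent exceeds that of one unit, and that the components of the Lyapunov vector have tail index one. For positive random multipliers, Velasco, L\'opez and Paz\'o \cite{VLP} obtained the logarithm of the mean multiplier under an independence ansatz. They point out that their analysis does not cover multipliers of both signs. A tail index below one, caused by heterogeneous growth rates, is predicted in \cite{BBL}. Rigorous results for positive weights on the complete graph are given in \cite{CMR}. Our agents are identical and vector valued, and we impose no sign condition. We know of no published limit theorem in this setting, and of no prediction of the loop values found below.

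The main difficulties are the following.
\begin{enumerate}
\item The true growth rate can be smaller than that of the expected state. The system then cannot be treated as a perturbation of its mean-field limit.
\item Different components of the state live on scales that differ by powers of $N$, and the invariant subspaces of $(A,C)$ need not have invariant complements.
\item Without positivity, the coupling might cancel the growth of individual agents. A lower bound has to exclude this for all time.
\end{enumerate}

Our contributions, for constant coefficients with $C$ and $C+\tilde F$ invertible, are as follows.
\begin{itemize}
\item The top Lyapunov exponent $\lambda_N$ of \eqref{sys} converges to $\max\{\lambda^\circ,s^*,\gamma^*\}$ (Theorem \ref{main}). Here $\lambda^\circ$ is the exponent of an isolated agent, and $s^*$ is the largest real part of a zero of $\det(\mu-A-F)/\det(\mu-A)$. The number $\gamma^*$ is the maximum, over the loops $(k_1,\dots,k_\ell)$ of length $\ell\le n^2$, of
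\[
\min\Big\{\max_{i}\frac{g_{k_i}(p_i)}{p_i}:\ 0<p_i\le2,\ \ \sum_{i=1}^\ell\frac1{p_i}=\ell\Big\}.
\]
The $g_k$ are the moment Lyapunov exponents of the irreducible parts of $(A,C)$. Loops are detected by traces of $n\times n$ matrices.
\item If $(A,C)$ is irreducible and the coupling is nonzero, then $\gamma^*$ is the first-moment exponent. For agents made of several channels, a cycle of length $\ell$ in $\tilde F$ can instead select the order $2/(\ell+1)$, however weak the coupling is (Section 7).
\end{itemize}
The proofs borrow three ideas: fractional moments from the theory of directed polymers \cite{DES}, extremal norms \cite{Bar}, and the link between Perron eigenvalues and cycle means \cite{ABG}.

Section 2 formulates the problem, and Section 3 defines types and loops. Section 4 proves the upper bound, and Section 5 proves the lower bound given by a loop. Section 6 treats the mean-field modes and proves the main theorem. Section 7 gives examples and Section 8 concludes. The longer estimates are proved in the appendices.

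\section{Problem Formulation}

\emph{Notation}: On $\R^{n\times n}$ we use the Frobenius norm $\|\cdot\|$, and $s(\cdot)$ is the largest real part of an eigenvalue. A \emph{form} is a symmetric matrix $S\ge0$, and $|v|_S^2=v^TSv$. Configurations $\bx=(x_1,\dots,x_N)$ carry the inner product $\langle\bu,\bx\rangle=\frac1N\sum_iu_i^Tx_i$, and operators on them carry the operator norm. We write $v^{[j]}$ for the configuration with $v$ in position $j$ and zero elsewhere. The letters $L$ and $c$ denote positive constants that may change from line to line. They never depend on $N$, on the initial state, or on the forms being used. The constant $L_N$ may depend on $N$. Estimates are asserted for all sufficiently large $N$.

We make two assumptions throughout.

\smallskip
\noindent\textbf{(A1)} The matrices $A,C,F,\tilde F\in\R^{n\times n}$ are constant.

\noindent\textbf{(A2)} The matrices $C$ and $C+\tilde F$ are invertible.
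\smallskip

Put $\hat A=A+F$, $\hat C=C+\tilde F$, $m=x^{(N)}$, $y_i=x_i-m$ and $\sigma_i=Cy_i+\hat Cm$. With $dM=\frac1N\sum_j\sigma_jdW_j$, equation \eqref{sys} becomes
\begin{equation}\label{centered}
dm=\hat Am\,dt+dM,\qquad dy_i=Ay_i\,dt+\sigma_idW_i-dM.
\end{equation}
Since $\sum_jy_j=0$, every form $S$ satisfies
\begin{equation}\label{pyth}
\sum_j|\sigma_j|_S^2=\sum_j|Cy_j|_S^2+N|\hat Cm|_S^2.
\end{equation}
For $N\ge2$, (A2) therefore says exactly that no nonzero configuration is free of noise.

We also write \eqref{sys} as $d\bx=\bA\bx\,dt+\sum_j\bC_j\bx\,dW_j$, where $\bC_j\bx=\sigma_j^{[j]}$. Let $X(t)$ be its fundamental solution. By the subadditive ergodic theorem, the limit
\[
\lambda_N=\lim_{t\to\infty}t^{-1}\log\|X(t)\|
\]
exists almost surely and is deterministic.

\begin{problem}\label{P1}
Decide whether $\lambda_N$ converges as $N\to\infty$, and express the limit through $n$-dimensional data.
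\end{problem}

Every system \eqref{sys} occurs as a social optimum, so Problem \ref{P1} cannot be narrowed by appealing to optimality.

\begin{proposition}\label{inverse}
There is a problem \eqref{open}--\eqref{cost} with positive definite discounted weights whose centralized optimal control is $u_i=-x_i$, and whose optimal state solves \eqref{sys}, for every $N$ and $T$.
\end{proposition}

\begin{proof}
Take $\rho$ so large that $Q_0=(\rho-1)I-A-A^T-C^TC$ and $\hat Q_0=(\rho-1)I-\hat A-\hat A^T-\hat C^T\hat C$ are positive definite. Let $A_\circ=A+I$, $B=I$, $C_\circ=C$, $D=0$, and
\[
Q=e^{-\rho t}Q_0,\quad R=e^{-\rho t}I,\quad G=e^{-\rho T}I,\quad I-\Gamma=Q_0^{-1/2}\hat Q_0^{1/2},
\]
with $\bar\Gamma=0$ and $\eta=\bar\eta=0$. Apply It\^o's formula to $e^{-\rho t}\sum_i|x_i|^2$ and use \eqref{pyth}. Twice the social cost equals $N|\xi_0|^2+\sum_i\E\int_0^Te^{-\rho t}|u_i+x_i|^2dt$.
\end{proof}

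We record a consequence of It\^o's formula. Let $r$ be a Euclidean seminorm on configurations such that
\begin{equation}\label{bdd}
r(\bA\bx)^2+\sum_jr(\bC_j\bx)^2\le L\,r(\bx)^2.
\end{equation}
The norm $|\bx|$ is one example. If $r(\bx(0))>0$, then $\log r(\bx(t))$ is an It\^o process whose drift and variance rate are bounded independently of $N$. Hence, for $T\ge1$,
\begin{equation}\label{logr}
\E\sup_{t\le T}\Big|\log\frac{r(\bx(t))}{r(\bx(0))}\Big|^2\le LT^2,\qquad \E\sup_{t\le T}r(\bx(t))^4\le e^{LT}r(\bx(0))^4.
\end{equation}

\section{Types and Loops}

\subsection{The isolated agent}
Let $\fA$ be the unital algebra generated by $A$ and $C$. The solution of
\[
d\Phi=A\Phi\,dt+C\Phi\,dW,\qquad\Phi(0)=I,
\]
takes values in $\fA$. Put $(A,C)$ in block triangular form with irreducible diagonal blocks. The similarity classes of these blocks, that is, the simple $\fA$-modules, are called \emph{types}. Let $(A_k,C_k)$ represent type $k$ and let $\Phi^{(k)}$ be its fundamental solution. Following \cite{Arn}, put
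\[
g_k(p)=\lim_{t\to\infty}\frac1t\log\E\|\Phi^{(k)}(t)\|^p,\qquad \lambda^{(k)}=\lim_{t\to\infty}\frac1t\E\log\|\Phi^{(k)}(t)\|.
\]
Both limits are infima over $t$. The function $g_k$ is convex, so $g_k(p)/p$ is continuous on $(0,\infty)$. This ratio is nondecreasing and tends to $\lambda^{(k)}$ as $p\downarrow0$. Jensen's inequality gives $s(A_k)\le g_k(1)$.

By lifting idempotents modulo the radical \cite[\S21]{Lam}, choose idempotents $e_k\in\fA$ with $\sum_ke_k=I$ such that $e_k$ acts as the identity on type $k$ and as zero on the other types. A product of matrix spaces will always mean the span of the products. Put $\fI_k=\fA e_k\fA$, so that $\sum_k\fI_k=\fA$.

\begin{lemma}\label{moments}
Let $E$ be a finite-dimensional normed $\fA$-module and let $0<p\le2$.
\begin{enumerate}
\item[(i)] If $g_k(p)<p\gamma$ for every type $k$ among the composition factors of $E$, then $\E\sup_{t\le u\le t+1}|\Phi(u)v|^p\le Le^{p\gamma t}|v|^p$ for all $v\in E$ and $t\ge0$.
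\item[(ii)] If $g_k(p)>p\gamma$ and $e_k\fA v\neq0$ for all nonzero $v\in E$, then there is $c_0>0$ such that $\E|\Phi(\tau)v|^p\ge c_0e^{p\gamma\tau}|v|^p$ for all $v\in E$ and all integers $\tau\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\Phi(l)$ as a product of $l$ independent unit-time matrices in block triangular form. Each block of the product is a sum of polynomially many terms. Each term is a product of boundedly many independent factors, which are stretches of a diagonal block or single off-diagonal steps. Take $p$-th moments. The strict inequalities absorb the polynomial factor, and the last partial time step costs a constant.

(ii) Take $\gamma<\gamma_1<g_k(p)/p$. Let $E_0$ be the subspace of those $v$ for which $\sum_je^{-p\gamma_1j}\E|\Phi(j)v|^p<\infty$. If $v\in E_0$, the Markov property gives $\Phi(t)v\in E_0$ almost surely for each $t$. Hence $Av,Cv\in E_0$. The submodule $E_0$ has no composition factor of type $k$, so $e_kE_0=0$ and therefore $E_0=0$.

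It follows that $f_j(v)=e^{-p\gamma j}\E|\Phi(j)v|^p$ is unbounded in $j$ for each $v\ne0$. By compactness of the unit sphere, there is $J$ with $\max_{1\le j\le J}f_j\ge f_0$. The function $f=\max_{0\le j<J}f_j$ is comparable to $|\cdot|^p$ and satisfies
\[
e^{-p\gamma}\E f(\Phi(1)v)\ge\max_{1\le j\le J}f_j(v)\ge f(v).
\]
Iterating this inequality proves (ii).
\end{proof}

\subsection{Loops}
The noise of one agent affects the volatility of another through the kernel
\[
H(t)=\hat Ce^{\hat At}-Ce^{At}.
\]
Let $\fH$ be the span of its values. It is also the span of the matrices $H_q=\hat C\hat A^q-CA^q$, $0\le q<2n$.

\begin{definition}
A sequence of types $\mathbf k=(k_1,\dots,k_\ell)$, $\ell\ge1$, is a \emph{loop} if $\tr(Z_1\cdots Z_\ell)\ne0$ for some $Z_i\in\fH\fI_{k_i}$. Its \emph{value} is
\[
\gamma(\mathbf k)=\min\Big\{\max_i\frac{g_{k_i}(p_i)}{p_i}:\ 0<p_i\le2,\ \ \sum_{i=1}^\ell\frac1{p_i}=\ell\Big\}.
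\]
Let $\Delta(\mu)=\det(\mu-\hat A)/\det(\mu-A)$, with common factors cancelled. With the convention $\max\emptyset=-\infty$, define
\begin{gather*}
\lambda^\circ=\max_k\lambda^{(k)},\qquad s^*=\max\{\operatorname{Re}\mu:\Delta(\mu)=0\},\\
\gamma^*=\max\{\gamma(\mathbf k):\mathbf k\text{ is a loop of length at most }n^2\}.
\end{gather*}
\end{definition}

Let $\fE$ be the unital algebra generated by $A,C,F,\tilde F$. We call the system \emph{connected} if $\fE$ acts irreducibly on $\R^n$ and $(F,\tilde F)\ne(0,0)$. The pair $(A,C)$ may still be reducible.

\begin{lemma}\label{connected}
In a connected system, $\fE$ is spanned by the products of $C,CA,H_0,H_1$ that contain at least two factors from $\{H_0,H_1\}$. Moreover, every type belongs to a loop.
\end{lemma}

\begin{proof}
By (A2), these four matrices generate $\fE$, and $H_0,H_1$ are not both zero. The algebra $\fE$ has a faithful irreducible module, so it is simple. The ideal generated by $H_0,H_1$ is thus $\fE$, and so is its square. This proves the first claim.

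If $\fH\fI_k=0$, then $\fI_k\R^n$ is a nonzero $\fE$-invariant subspace on which $\fH$ vanishes. This forces $\fH=0$, which is false. So take $0\ne Z\in\fH\fI_k$. Since $I\in\fE Z\fE$, there is $Y\in\fE$ with $\tr(ZY)\ne0$. Expanding $Y$ in products of elements of $\fH$ and of $\fA=\sum_j\fI_j$ gives a loop through $k$.
\end{proof}

\subsection{Quadratic forms}
For a matrix space $\fS$ and a form $S$, let $S[\fS]=\sum_ZZ^TSZ$, where $Z$ runs over an orthonormal basis of $\fS$. Then $|Zv|_S\le\|Z\|\,|v|_{S[\fS]}$ for $Z\in\fS$. If $Z(\cdot)$ is analytic with values spanning $\fS$, and $h>0$, then
\begin{equation}\label{equiv}
S[\fS][\fS']\asymp S[\fS\fS'],\qquad\int_0^hZ(t)^TSZ(t)\,dt\asymp S[\fS].
\end{equation}
Here $\asymp$ denotes two-sided bounds with constants independent of $S$. Indeed, when evaluated at $v$, both sides are positive definite quadratic functions of the linear map $Z\mapsto S^{1/2}Zv$ on a fixed space.

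Call $S$ \emph{admissible} if $|Yv|_S\le n\|Y\|\,|v|_S$ for all $Y\in\fA$. The admissible forms make up a closed convex cone. It contains $I$, and it contains every $S[\fS]$ with $\fS\fA\subset\fS$. The usual moment estimates for linear equations with coefficients $A,C$ hold uniformly over admissible forms. We abbreviate $\mathcal LS=S[\fH\fA]$.

Finally, consider an operator $\mathcal TS=\sum_b\omega_bS[\fS_b]$ on $\R^{n\times n}$ with $\omega_b\ge0$. The map $S\mapsto Z^TSZ$ has trace $(\tr Z)^2$, so
\begin{equation}\label{trace}
\tr\mathcal T^\ell=\sum_{b_1,\dots,b_\ell}\omega_{b_1}\cdots\omega_{b_\ell}\sum_{Z_1,\dots,Z_\ell}\big(\tr(Z_1\cdots Z_\ell)\big)^2,
\end{equation}
where $Z_i$ runs over the basis of $\fS_{b_i}$. All terms of this sum are nonnegative.

\section{Upper Bound}

\subsection{Auxiliary system}
Given a matrix $K$ and an initial value $a(0)$, define a moving center $a$ and the deviations from it by
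\begin{equation}\label{center}
\dot a=(A-KC)a+(F-K\tilde F)m,\qquad w_i=x_i-a,\qquad z=Ca+\tilde Fm.
\end{equation}
Put $\bar w=\frac1N\sum_iw_i$ and $\hat A_K=\hat A-K\hat C$. Direct substitution gives
\begin{gather}
dw_i=(Aw_i+Kz)dt+(Cw_i+z)dW_i,\label{weq}\\
\dot a=\hat A_Ka+(F-K\tilde F)\bar w,\qquad z=\hat Ca+\tilde F\bar w.\label{aeq}
\end{gather}
Thus $N$ copies of one agent receive a common input $z$, and $z$ is a deterministic filter of their average.

For the rest of this section fix $\gamma>\max\{\lambda^\circ,\gamma^*\}$. We choose $p_k\in(0,2]$ and $\gamma_0<\gamma$ so that, with $\beta_k=1/p_k-1$,
\begin{equation}\label{choice}
g_k(p_k)<p_k\gamma_0\ \text{ for all }k,\qquad\sum_i\beta_{k_i}<0\ \text{ on all loops of length at most }n^2.
\end{equation}
To do this, take minimizing exponents for each such loop and slightly increase one that is below $2$. Let $p_k$ be the largest exponent assigned to type $k$. If none is assigned, let $p_k$ be small.

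\begin{lemma}\label{weight}
There are $\epsilon>0$ and admissible forms $P=P_N$ with $I\le P\le N^LI$ such that $P[\fH\fI_k]\le N^{-2\beta_k-2\epsilon}P$ for all $k$.
\end{lemma}

\begin{proof}
Let $\mathcal TS=\sum_kN^{2\beta_k}S[\fH\fI_k]$. By \eqref{trace} and \eqref{choice}, there is $\epsilon>0$ such that $0\le\tr\mathcal T^\ell\le LN^{-4\epsilon\ell}$ for $\ell\le n^2$. Newton's identities then bound the spectral radius of $\mathcal T$ by $LN^{-4\epsilon}$. Put
\[
P=\sum_{j\ge0}N^{2\epsilon j}\mathcal T^jI=(1-N^{2\epsilon}\mathcal T)^{-1}I.
\]
This form is admissible, $P\ge I$, and $\mathcal TP\le N^{-2\epsilon}P$. Cramer's rule gives the polynomial upper bound.
\end{proof}

Let $\bar P=\mathcal LP$. Since $\beta_k\ge-1/2$ and $\sum_ke_k=I$, the lemma gives
\begin{equation}\label{gain}
|Yv|_{\bar P}\le L\|Y\|N^{-\beta_k-\epsilon}|v|_P\quad(Y\in\fI_k),\qquad |v|_{\bar P}\le LN^{1/2-\epsilon}|v|_P.
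\end{equation}

The expected state of a type with $p_k\le1$ may grow faster than $e^{\gamma t}$. We use $K$ to damp the center in these types. Put $e=\sum_{p_k\le1}e_k$, $\fI=\sum_{p_k\le1}\fI_k$ and $K=\vartheta eC^{-1}\in\fI$. The diagonal blocks of $A-KC$ are $A_k-\vartheta I$ if $p_k\le1$, and $A_k$ otherwise. In the second case $s(A_k)\le g_k(1)<\gamma$. We may therefore fix $\vartheta$ with $s(A-KC)<\gamma$.

Take $a(0)=m(0)$, and put $z_0(t)=\hat Ce^{\hat A_Kt}m(0)$ and $\Psi(t)=\hat Ce^{\hat A_Kt}(F-K\tilde F)$. By \eqref{aeq},
\begin{equation}\label{filter}
z(t)=z_0(t)+\tilde F\bar w(t)+\int_0^t\Psi(t-u)\bar w(u)\,du.
\end{equation}

\begin{lemma}\label{det}
We have $\det(\mu-\hat A_K)=\Delta(\mu)\det(\mu-A+KC)$. Moreover,
\[
|\tilde Fv|_P\le L|v|_{\bar P},\qquad|\Psi(t)v|_P\le L\|e^{\hat A_Kt}\|\,|v|_{\bar P}\quad(t\ge0).
\]
\end{lemma}

\begin{proof}
For large real $\mu$ put $U=C(\mu-A)^{-1}\in\fA$ and $\hat U=\hat C(\mu-\hat A)^{-1}$. Then $\hat U-U\in\fH$, and
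\[
I+\hat UK=(I+Z)(I+UK),\qquad Z=(\hat U-U)K(I+UK)^{-1}\in\fH\fI.
\]
If $\tr Z^\ell\ne0$ for some $\ell\le n$, there is a loop of length $\ell$ with all $\beta_{k_i}\ge0$. This contradicts \eqref{choice}. So $Z$ is nilpotent and $\det(I+\hat UK)=\det(I+UK)$. The two sides equal $\det(\mu-\hat A_K)/\det(\mu-\hat A)$ and $\det(\mu-A+KC)/\det(\mu-A)$, which proves the first claim.

The identity $(I+\hat UK)\hat C(\mu-\hat A_K)^{-1}=\hat U$ gives
\[
\tilde F+\hat C(\mu-\hat A_K)^{-1}(F-K\tilde F)=(I+\hat UK)^{-1}(\hat U-U)(\mu-A).
\]
Let $\mathfrak B$ be the algebra generated by $\fA$ and $\fH\fI$. The right side lies in $\mathfrak B\fH\fA$ for all large $\mu$. Hence $\tilde F$ and all $\Psi(t)$ lie in $\mathfrak B\fH\fA$. By Lemma \ref{weight}, each fixed element of $\mathfrak B$ is bounded for $|\cdot|_P$, uniformly in $N$. So $|Yv|_P\le L\|Y\|\,|v|_{\bar P}$ for every $Y\in\mathfrak B\fH\fA$.
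\end{proof}

\subsection{A small-gain estimate}
Let $\delta=\min\{1,\min_kp_k\}$. For a process $\phi$ and an integer $l\ge0$, put
\[
[\phi]^S_l=\E\Big(\int_l^{l+1}|\phi|_S^2\,dt\Big)^{\delta/2},\qquad\|\phi\|_\nu=\sup_{l\ge0}e^{-\delta\nu l}[\phi]_l^P.
\]
Both quantities are subadditive in $\phi$.

\begin{lemma}\label{average}
For every $l\ge0$,
\[
[\bar w]^{\bar P}_l\le LN^{-\epsilon\delta}\sum_{j\le l}e^{\delta\gamma_0(l-j)}[z]_j^P+L_Ne^{\delta\gamma_0l}\max_i|y_i(0)|^\delta.
\]
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

Let $\nu\ge\gamma$ with $\nu>s(\hat A_K)$, and put $\Lambda_\nu=\sum_{j\ge0}e^{-\delta\nu j}\|e^{\hat A_Kj}\|^\delta$. By \eqref{filter} and Lemma \ref{det},
\[
[z-z_0]_l^P\le L\sum_{j\le l}\|e^{\hat A_K(l-j)}\|^\delta[\bar w]_j^{\bar P}.
\]
Insert Lemma \ref{average} and take the weighted supremum, first over finitely many $l$. If $\Lambda_\nu N^{-\epsilon\delta}\le c$, the term containing $z-z_0$ on the right can be absorbed. We obtain
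\begin{equation}\label{smallgain}
\|z-z_0\|_\nu\le L\Lambda_\nu N^{-\epsilon\delta}\|z_0\|_\nu+L_N\Lambda_\nu\max_i|y_i(0)|^\delta,
\end{equation}
with constants independent of $\nu$.

\begin{proposition}\label{upper}
Under {\rm(A1)--(A2)}, $\limsup_N\lambda_N\le\max\{\lambda^\circ,s^*,\gamma^*\}$.
\end{proposition}

\begin{proof}
Let $\gamma$ exceed the maximum. Then $s(\hat A_K)<\gamma$ by Lemma \ref{det}, and \eqref{smallgain} with $\nu=\gamma$ gives $\|z\|_\gamma<\infty$. Formulas \eqref{decomp} and \eqref{leng} of Appendix A, with Lemma \ref{moments}(i) for $p=\delta$, show that $\E\sup_{[l,l+1]}|w_i|^\delta=O(e^{\delta\gamma l})$ for fixed $N$. By \eqref{aeq} the same holds for $a$, and hence for $x_i$. The initial state is arbitrary, so $\E\|X(l)\|^\delta\le L_Ne^{\delta\gamma l}$. Therefore $\lambda_N\le\gamma$.
\end{proof}

\section{Lower Bound from a Loop}

Fix a loop $\mathbf k$ of any length $\ell$, and fix $\gamma<\gamma(\mathbf k)$. In this section $p_k$, $\beta_k=1/p_k-1$, $\epsilon$ and $P$ are chosen anew. The idea is that the dispersion of the population grows at rate $\gamma$ until a few agents carry it. Their noise then restores the dispersion of the others.

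\subsection{Preliminary estimations}

\begin{lemma}\label{perron}
There are $p_k\in(0,2]$ and $\epsilon\in(0,1)$ such that $g_k(p_k)>p_k\gamma$ for all $k$ in $\mathcal K=\{k:p_k<2\}$, and the following holds. For large $N$ there are $\omega\in(0,N^{-\epsilon}]$ and a form $P\ne0$ with
\begin{equation}\label{eigen}
P=P_*+N^{-1}\mathcal LP,\qquad P_*=\sum_{k\in\mathcal K}P_k,\qquad P_k=\omega^2N^{2\beta_k}P[\fH\fI_k].
\end{equation}
Moreover, $P\le2\sum_{j<n^2}(N^{-1}\mathcal L)^jP_*$.
\end{lemma}

\begin{proof}
Take $\gamma<\gamma'<\gamma(\mathbf k)$. Let $p_k$ be the smallest $p\in[1/(\ell+1),2]$ such that $g_k(p)\ge p\gamma'$ or $p=2$. We claim that $\sum_i\beta_{k_i}>0$. This is clear if some $p_{k_i}=1/(\ell+1)$. Otherwise $g_{k_i}(p_{k_i})\le p_{k_i}\gamma'$ for all $i$, and $\sum_i1/p_{k_i}\le\ell$ would give $\gamma(\mathbf k)\le\gamma'$. Choose $\epsilon\in(0,1)$ with $\epsilon\ell<\sum_i\beta_{k_i}$.

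Let $\mathcal T_\omega S=N^{-1}\mathcal LS+\omega^2\sum_{k\in\mathcal K}N^{2\beta_k}S[\fH\fI_k]$. At $\omega=0$ its spectral radius is $O(1/N)$. At $\omega=N^{-\epsilon}$, formula \eqref{trace} gives $\tr\mathcal T_\omega^\ell\to\infty$; the types with $p_k=2$ are supplied by the term $N^{-1}\mathcal L$. So the spectral radius equals $1$ at some intermediate $\omega$.

By Cauchy--Schwarz, $\|\mathcal T_\omega^j\|\le L\|\mathcal T_\omega^jI\|$ for all $j$. The restriction of $\mathcal T_\omega$ to symmetric matrices thus has the same spectral radius. It preserves the cone of forms, so the Perron--Frobenius theorem for cones \cite[Chapter 1]{BP} gives \eqref{eigen}.

Iterating \eqref{eigen} yields $P=\sum_{j<n^2}(N^{-1}\mathcal L)^jP_*+(N^{-1}\mathcal L)^{n^2}P$. We have $0\le(N^{-1}\mathcal L)^jP\le P$ for all $j$. The Cayley--Hamilton theorem for the fixed operator $\mathcal L$ therefore bounds the last term by $LN^{-1}P$.
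\end{proof}

The forms $P_k$ and $\bar P=\mathcal LP$ are admissible, and
\begin{equation}\label{compare}
0\ne\bar P\le NP,\qquad P_k\le P,\qquad P_k\le N^{2\beta_k-2\epsilon}\bar P.
\end{equation}
Write $|\cdot|_k$ for $|\cdot|_{P_k}$. There is $c_0>0$, independent of $N$ and of the integer $\tau$, such that
\begin{equation}\label{growth}
\E|\Phi(\tau)v|_k^{p_k}\ge c_0e^{p_k\gamma\tau}|v|_k^{p_k},\qquad k\in\mathcal K.
\end{equation}
To see this, let $E$ be the space of linear maps $f:\fH\fI_k\to\R^n$, with the action $(Yf)(Z)=f(ZY)$. This module does not depend on $N$. It satisfies the hypothesis of Lemma \ref{moments}(ii), because $\fH\fI_ke_k\fA=\fH\fI_k$. The map sending $v$ to $f_v(Z)=\omega N^{\beta_k}P^{1/2}Zv$ is a module homomorphism, and the Hilbert--Schmidt norm of $f_v$ is $|v|_k$.

Let $\fG$ and $\hat\fG$ be the spans of $\{Ce^{At}\}$ and $\{\hat Ce^{\hat At}\}$, and put $\hat P=\bar P[\hat\fG]$. Define the \emph{noise level} $r$ and the \emph{dispersions} $\mathcal D_k$, $k\in\mathcal K$, by
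\[
r(\bx)^2=\frac1{N^2}\sum_j|y_j|_{\bar P}^2+\frac1N|m|_{\hat P}^2,\qquad\mathcal D_k(\bx)=\inf_{v\in\R^n}\frac1N\sum_j|x_j-v|_k^{p_k}.
\]
Put $\kappa=\epsilon\min_kp_k/50$, $d=\max_{k\in\mathcal K}\mathcal D_k^{1/p_k}$ and $V=\max\{d,N^{-\kappa}r\}$. By \eqref{compare},
\begin{equation}\label{Vr}
N^{-\kappa}r\le V\le N^Lr.
\end{equation}

Fix an integer $\tau\ge1$. Until the end of this section, $L$ and $c$ may depend on $\tau$. Start from a deterministic $\bx$ with $r(\bx)>0$. By averaging over $j_0$, we can choose an agent $j_0$ such that the vectors $v_j=x_j(0)-x_{j_0}(0)$ satisfy
\begin{equation}\label{typical}
\frac1N\sum_j|v_j|_k^{p_k}\le4n\mathcal D_k(\bx),\qquad k\in\mathcal K.
\end{equation}
Use \eqref{center} with $K=0$ and $a(0)=x_{j_0}(0)$. Then $z=C(a-m)+\hat Cm$ and $d(a-m)=A(a-m)dt-dM$. Hence
\[
z=\E z+\tilde z,\qquad\tilde z(t)=\int_0^tH(t-u)\,dM(u).
\]
Let $\|\cdot\|_k$ and $\|\cdot\|_*$ be the $L^2(0,\tau)$ seminorms associated with $P_k$ and $P_*$. Put $\varrho=r(\bx)+\|\E z\|_*$.

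\begin{lemma}\label{noise}
The seminorm $r$ satisfies \eqref{bdd}. For $t,u\in[0,\tau]$,
\[
\E|\tilde z(t)|_P^4\le Lr(\bx)^4,\quad\E|\tilde z(t)-\tilde z(u)|_P^2\le L|t-u|\,r(\bx)^2,\quad\E\|\tilde z\|_*^2\ge c\,r(\bx)^2.
\]
\end{lemma}

\begin{lemma}\label{disp}
Suppose that $d(\bx)\le1$ and $\varrho\le N^\kappa$. With probability at least $1-LN^{-c}$, both of the following hold for all $k\in\mathcal K$:
\begin{align}
\mathcal D_k(\bx(\tau))&\ge\tfrac{c_0}{108}e^{p_k\gamma\tau}\mathcal D_k(\bx)-LN^{-c},\label{d1}\\
\mathcal D_k(\bx(\tau))&\ge c\|z\|_k^{p_k}-L.\label{d2}
\end{align}
\end{lemma}

Both lemmas are proved in Appendix B.

\subsection{Growth along the loop}

\begin{proposition}\label{lower}
Under {\rm(A1)--(A2)}, $\liminf_N\lambda_N\ge\gamma(\mathbf k)$ for every loop $\mathbf k$.
\end{proposition}

\begin{proof}
Let $\xi=\log(V(\bx(\tau))/V(\bx))$. We show that $\E\xi\ge\gamma\tau-L_0$ for large $N$, uniformly in $\bx$, with $L_0$ independent of $\tau$. By homogeneity we may assume $\max\{d(\bx),N^{-\kappa}\varrho\}=1$. Then $V(\bx)\le1$, and Lemma \ref{disp} applies.

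Put $\chi=\log(N^\kappa V(\bx)/r(\bx))$. By \eqref{Vr}, we have $0\le\chi\le L\log N$ and $\xi\ge-\chi+\log(r(\bx(\tau))/r(\bx))$. If $\xi\ge b$ on an event $\Omega_0$, then \eqref{logr} gives
\begin{equation}\label{drift}
\E\xi\ge b\,\PP(\Omega_0)-\chi\PP(\Omega_0^c)-L\PP(\Omega_0^c)^{1/2}.
\end{equation}

\emph{Case 1: $d(\bx)=1$.} Apply \eqref{d1} to a type with $\mathcal D_k(\bx)=1$. We can take $b=\gamma\tau-L_1$, with $L_1$ independent of $\tau$, and $\PP(\Omega_0^c)\le LN^{-c}$. Thus $\E\xi\ge\gamma\tau-L_1-o(1)$.

\emph{Case 2: $\varrho=N^\kappa$ and $r(\bx)\ge N^\kappa/\log N$.} Lemma \ref{noise} gives $\E\|z\|_*^2\ge c\varrho^2$ and $\E\|z\|_*^4\le L\varrho^4$. By the Paley--Zygmund inequality, $\|z\|_*\ge cN^\kappa$ with probability at least $c$. On this event $\|z\|_k\ge cN^\kappa$ for some $k\in\mathcal K$. By \eqref{d2}, we can take $b=\kappa\log N-L$ with $\PP(\Omega_0)\ge c$. In this case $\chi\le\log\log N$, so the right side of \eqref{drift} tends to infinity.

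\emph{Case 3: $\varrho=N^\kappa$ and $r(\bx)<N^\kappa/\log N$.} By Chebyshev's inequality for $\tilde z$, we have $\|z\|_*\ge N^\kappa/3$ outside an event of probability $L/\log^2N$. So we can take $b=\kappa\log N-L$ with $\PP(\Omega_0^c)\le L/\log^2N$. The right side of \eqref{drift} again tends to infinity.

Now fix a large $N$ and use the Markov property at the times $j\tau$. The increments of $\log V$ have conditional mean at least $\gamma\tau-L_0$. Their second moments are bounded, by \eqref{Vr} and \eqref{logr}. The strong law for martingale differences gives $\liminf_j(j\tau)^{-1}\log V(\bx(j\tau))\ge\gamma-L_0/\tau$. For fixed $N$, the function $V$ is bounded by a multiple of $|\bx|$. Hence $\lambda_N\ge\gamma-L_0/\tau$. Let $N\to\infty$, then $\tau\to\infty$, and then $\gamma\uparrow\gamma(\mathbf k)$.
\end{proof}

\section{Asymptotic Growth Rate}

\subsection{Mean-field modes}
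The estimate \eqref{smallgain} lets us follow a mean-field mode over a finite time window. The next lemma allows us to join such windows at a cost that is polynomial in $N$.

\begin{lemma}\label{ball}
Suppose that the system is connected. For large $N$, the operators $\bA,\bC_1,\dots,\bC_N$ have no nontrivial common invariant subspace. Moreover, there are a constant $b$ and random times $\theta=\theta_N\in(0,1]$, independent of the noises, such that
\[
\sup_{|\bu|=|\bx|=1}\PP\big(|\langle\bu,X(\theta)\bx\rangle|\le N^{-b}\big)\longrightarrow0.
\]
\end{lemma}

\begin{proof}
See Appendix C.
\end{proof}

\begin{proposition}\label{mode}
Under {\rm(A1)--(A2)}, if the system is connected and $s^*>\max\{\lambda^\circ,\gamma^*\}$, then $\liminf_N\lambda_N\ge s^*$.
\end{proposition}

\begin{proof}
Fix $\gamma$ with $\max\{\lambda^\circ,\gamma^*\}<\gamma<s^*$, and use the objects of Section 4. By Lemma \ref{det}, $s(\hat A_K)=s^*$. Let $v$ be a complex unit eigenvector of $\hat A_K$ whose eigenvalue has real part $s^*$. Start all agents at $v$, treating real and imaginary parts separately. Then $y_i(0)=0$ and $|z_0(t)|_P=e^{s^*t}|\hat Cv|_P$.

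Put $T=\lceil\log^2N\rceil$ and $\nu=s^*+1/T$, so that $\Lambda_\nu\le LT^n$. By \eqref{smallgain},
\[
[z-z_0]^P_{T-1}\le LT^nN^{-\epsilon\delta}\big(e^{s^*T}|\hat Cv|_P\big)^\delta.
\]
Recall that $I\le P\le N^LI$ and $\hat Cv\ne0$. Markov's inequality shows that $\sup_{[T-1,T]}|z|\ge N^{-L}e^{s^*T}$ with probability $1-o(1)$.

Put $h=(s^*-\gamma)T/2$. Suppose that $\|X(t)\|<e^{\gamma t+h}$ for all $t\le T$. Then \eqref{center} and $s(A-KC)<\gamma$ give $|z(t)|\le Le^{\gamma t+h}$ on $[0,T]$, which is incompatible with the preceding lower bound. So $\|X(t)\|$ reaches $e^{\gamma t+h}$ by time $T$ with probability $1-o(1)$. Let $\varsigma$ be the first such time, capped at $T$.

Now start from any nonzero real state and run the system in successive rounds. A round consists of an independent copy of the time $\theta$, followed by the stopping time $\varsigma$ of the shifted noises. Let $X'$ be the propagator of the second part, and let $\bu$ be a top right singular vector of $X'$. Then $X'$ is independent of $X(\theta)$, and
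\[
|X'X(\theta)\bx|\ge\|X'\|\,|\langle\bu,X(\theta)\bx\rangle|.
\]
By Lemma \ref{ball}, the increment of $\log|\bx(t)|-\gamma t$ over a round is at least $h-L\log N$ with conditional probability $1-o(1)$. By \eqref{logr}, its conditional second moment is at most $LT^2$. Its conditional mean is thus at least $h-o(T)>0$. The strong law gives $\log|\bx(t)|-\gamma t\to\infty$ along the ends of the rounds. These times tend to infinity, so $\lambda_N\ge\gamma$.
\end{proof}

\subsection{The limit}

\begin{theorem}\label{main}
Under {\rm(A1)--(A2)},
\[
\lim_{N\to\infty}\lambda_N=\max\{\lambda^\circ,\,s^*,\,\gamma^*\}.
\]
If in addition the system is connected, then for all large $N$ and every deterministic $\bx(0)\ne0$, we have $t^{-1}\log|\bx(t)|\to\lambda_N$ almost surely. This includes the initial condition $x_i(0)=\xi_0\ne0$.
\end{theorem}

\begin{proof}
Proposition \ref{upper} is the upper bound, and Proposition \ref{lower} gives $\liminf_N\lambda_N\ge\gamma^*$. It remains to prove $\liminf_N\lambda_N\ge\max\{\lambda^\circ,s^*\}$.

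Put $(A,C,F,\tilde F)$ in block triangular form with $\fE$-irreducible diagonal blocks. Each block satisfies (A2). Its $N$-agent system is a subquotient of \eqref{sys}, so its exponent is at most $\lambda_N$. Every type occurs in some block. Also, $\Delta$ is the product of the corresponding functions of the blocks, so each zero of $\Delta$ is a zero of one of them. We may therefore assume that $\fE$ acts irreducibly.

If $F=\tilde F=0$, then $\lambda_N=\lambda^\circ$ and $s^*=-\infty$. Otherwise the system is connected. By Lemma \ref{connected}, each type $k$ belongs to a loop, and the value of that loop is at least $\lambda^{(k)}$. Proposition \ref{lower} gives $\liminf_N\lambda_N\ge\max\{\lambda^\circ,\gamma^*\}$. If $s^*$ is larger still, apply Proposition \ref{mode}.

For the second claim we use the theorem of Furstenberg and Kifer \cite{FK}. For products of i.i.d.\ invertible matrices with integrable $\log\|\cdot^{\pm1}\|$, it provides a deterministic proper subspace $E_0$ with the following property. Each vector outside $E_0$ has the top exponent almost surely, and each vector in $E_0$ has a smaller one. Apply this to the unit-time increments of $X$, and use \eqref{logr} between integer times. By the Markov property, $X(t)E_0\subset E_0$ almost surely for each $t$. So $E_0$ is invariant under $\bA$ and all $\bC_j$. Lemma \ref{ball} gives $E_0=0$.
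\end{proof}

For a connected system with $\xi_0\ne0$ and large $N$, the realized running social cost in Proposition \ref{inverse} therefore has exponential rate $2\lambda_N-\rho$.

\section{Examples}

\subsection{Irreducible agents}
Let $(A,C)$ be irreducible and $(F,\tilde F)\ne(0,0)$, and assume (A2). There is one type, with moment exponent $g$. A loop exists by Lemma \ref{connected}, and every loop has value $g(1)$. Since $s(A)\le g(1)$, Theorem \ref{main} and Proposition \ref{lower} give
\[
\lim_N\lambda_N=\max\{s(A+F),\,g(1)\}.
\]
For $n=1$ this is $A+\max\{F,0\}$.

\subsection{Coupling through the diffusion}
Let $A=\operatorname{diag}(a_k)$ and $C=\operatorname{diag}(c_k)$, with distinct pairs $(a_k,c_k)$. Let $F=0$, and assume (A2). The types are the coordinates, and
\[
g_k(p)/p=a_k+(p-1)c_k^2/2.
\]
Here $\Delta=1$, $H(t)=\tilde Fe^{At}$ and $\fH\fI_k=\R\,\tilde Fe_k$. The loops are therefore the closed walks in the directed graph of the nonzero entries of $\tilde F$. The limit depends on $\tilde F$ only through this graph.

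Suppose that the graph is a single cycle through all $n$ coordinates. Traversing the cycle several times does not increase its value. For one traversal, the constraints $p_k\le2$ and $\sum_k1/p_k=n$ force $p_1\ge2/(n+1)$, with equality when all other $p_k$ equal $2$. Consequently
\begin{equation}\label{cycle}
\lim_N\lambda_N=\frac{g_1(p)}p\Big|_{p=2/(n+1)}=a_1-\frac{n-1}{2(n+1)}\,c_1^2,
\end{equation}
provided that $a_k+c_k^2/2$ does not exceed this number for $k\ge2$.

\subsection{A numerical instance}
Take $A=\operatorname{diag}(1,-4)$, $C=\operatorname{diag}(3,1)$, $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $0<\varepsilon\le1$. Theorem \ref{main} gives the following exact values.
\[
\begin{array}{c|c|c|l}
F&\tilde F&\lim_N\lambda_N&\text{deciding term}\\\hline
0&0&-7/2&\text{isolated agent}\\
0&\varepsilon J&-1/2&\text{loop of length 2, moment of order }2/3\\
0&\varepsilon(J+I)&1&\text{loop of length 1, moment of order }1\\
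\varepsilon J&0&(\sqrt{25+4\varepsilon^2}-3)/2&\text{mean-field mode}
\end{array}
\]
In the second row, the expected state $e^{At}\xi_0$ diverges whenever the first coordinate of $\xi_0$ is nonzero. Yet every sufficiently large population tends to zero almost surely. Replacing $A$ by $A+I$ adds $1$ to each entry. An isolated agent is then still almost surely stable, while an arbitrarily weak coupling $\tilde F=\varepsilon J$ makes all sufficiently large populations unstable.

\section{Conclusion}
For constant coefficients and invertible $C$ and $C+\tilde F$, we have determined the large-population limit of the almost sure growth rate of \eqref{sys}. Besides the isolated agent and the mean-field modes, the limit involves feedback loops, whose values depend on fractional moments. We have not treated singular $C$ or $C+\tilde F$, time-dependent gains, or the rate of convergence of $\lambda_N$.

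\appendix

\section{Proof of Lemma \ref{average}}

Let $\Phi_i(t,u)$ be the propagator of an isolated agent driven by $W_i$. Let $\zeta_i^j$ solve \eqref{weq} on $[j,j+1]$ with $\zeta_i^j(j)=0$. For $t\in[l,l+1]$,
\begin{equation}\label{decomp}
w_i(t)=\Phi_i(t,0)y_i(0)+\sum_{j<l}\Phi_i(t,j+1)\zeta_i^j(j+1)+\zeta_i^l(t).
\end{equation}
By Lemma \ref{moments}(i) with $p=\delta$, the first summand produces the last term in the statement of the lemma.

\emph{Step 1: one unit of time.} The average of $\zeta_i^j$ over $i$ is
\[
\bar\zeta^j(t)=\int_j^te^{A(t-u)}Kz\,du+\mathcal N^j(t),\qquad\mathcal N^j(t)=\frac1N\sum_i\int_j^te^{A(t-u)}(C\zeta_i^j+z)\,dW_i.
\]
Put $\mathcal Y_j(t)=\frac1N\sum_i|\zeta_i^j(t)|_P^2+N|\mathcal N^j(t)|_P^2$. Let $\theta\in[j,j+1]$ be a stopping time. Since $P$ is admissible, the usual $L^2$ maximal estimate, applied with $z$ set to zero after $\theta$, gives $\E\mathcal Y_j(\theta)\le L\E\int_j^\theta|z|_P^2du$. Lenglart's inequality \cite{Len} transfers such a domination to the moments of the supremum of any order below one. Thus
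\begin{equation}\label{leng}
\E\sup_{j\le t\le j+1}\mathcal Y_j(t)^{\delta/2}\le L[z]_j^P.
\end{equation}
We have $e^{Au}K\in\fI$, and $\beta_k\ge0$ for the types that make up $\fI$. So \eqref{gain} and \eqref{leng} yield
\begin{equation}\label{mean}
\E\sup_{j\le t\le j+1}|\bar\zeta^j(t)|_{\bar P}^\delta\le LN^{-\epsilon\delta}[z]_j^P.
\end{equation}
This handles the last summand of \eqref{decomp}.

\emph{Step 2: a basis of $\fA$.} Number the types so that $p_1\le p_2\le\cdots$. Build a basis $\{Y_b\}$ of $\fA$ by starting with a basis of $\fI_1$, extending it by elements of $\fI_2$ to a basis of $\fI_1+\fI_2$, and so on. Write $\Phi=\sum_b\phi_bY_b$.

Suppose that $Y_b$ was added at stage $k$. Its coordinate functional vanishes on the ideal $\sum_{k'<k}\fI_{k'}$. The quotient of $\fA$ by this ideal has only composition factors of types $k'\ge k$, and these satisfy $g_{k'}(p_k)<p_k\gamma_0$. Lemma \ref{moments}(i) gives
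\[
\E\sup_{t\le u\le t+1}|\phi_b(u)|^{p_k}\le Le^{p_k\gamma_0t}.
\]

\emph{Step 3: earlier units of time.} Fix $j<l$. Let $\phi_{b,i}(t)$ be the coordinates of $\Phi_i(t,j+1)$. Put $\bar\phi_b=\E\phi_{b,i}$ if $p_k>1$, and $\bar\phi_b=0$ otherwise. With $\zeta_i=\zeta_i^j(j+1)$,
\[
\frac1N\sum_i\Phi_i(t,j+1)\zeta_i=\sum_b\bar\phi_b(t)Y_b\bar\zeta^j(j+1)+\sum_b\frac1N\sum_i\big(\phi_{b,i}(t)-\bar\phi_b(t)\big)Y_b\zeta_i.
\]
The first sum is controlled by \eqref{mean}, because $|\bar\phi_b|\le Le^{\gamma_0(l-j)}$ on $[l,l+1]$ and $\bar P$ is admissible.

In the second sum, the summands are independent over $i$ given $\mathcal F_{j+1}$. Independent vectors $\xi_i$ in a Hilbert space satisfy $\E\|\sum_i\xi_i\|^p\le4\sum_i\E\|\xi_i\|^p$ if $p\le1$, and also if $1<p\le2$ and they are centered. The latter follows by symmetrization. Use this with $p=p_k$ and the $L^2(l,l+1)$ seminorm of $\bar P$. By \eqref{gain}, the conditional $p$-th moment of the term with index $b$ is at most
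\[
Le^{p\gamma_0(l-j)}N^{-p}\sum_i|Y_b\zeta_i|_{\bar P}^p\le Le^{p\gamma_0(l-j)}N^{1-p-p\beta_k-p\epsilon}\,\mathcal Y_j(j+1)^{p/2}.
\]
Here $1-p-p\beta_k=0$. Since $\delta\le p$, conditional Jensen's inequality and \eqref{leng} bound the $\delta$-th moment by $LN^{-\epsilon\delta}e^{\delta\gamma_0(l-j)}[z]_j^P$. Summing over $b$ and $j$ completes the proof. \qed

\section{Proofs of the preliminary estimations}

\begin{proof}[Proof of Lemma \ref{noise}]
The form $\bar P$ is admissible and $\hat\fG\hat A\subset\hat\fG$, so $r(\bA\bx)\le Lr(\bx)$. From $\hat\fG\subset\fG+\fH$ and $\bar P\le NP$ we get
\[
\hat P\le L(\bar P+\mathcal L\bar P)\le L(\bar P+N\mathcal LP)\le LN\bar P.
\]
Together with \eqref{pyth}, this gives
\[
\sum_jr(\bC_j\bx)^2\le\sum_j\big(N^{-2}|\sigma_j|_{\bar P}^2+N^{-3}|\sigma_j|_{\hat P}^2\big)\le LN^{-2}\sum_j|\sigma_j|_{\bar P}^2\le Lr(\bx)^2.
\]
This proves \eqref{bdd}. On $[0,\tau]$ we have $|H(t)v|_P+|\dot H(t)v|_P\le L|v|_{\bar P}$. The two upper bounds for $\tilde z$ now follow from the Burkholder--Davis--Gundy inequality and \eqref{logr}.

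For the lower bound, put $\Sigma_t(S)=\sum_j\E\int_0^t|\sigma_j|_S^2\,du$. By \eqref{centered}, \eqref{pyth} and the It\^o isometry,
\begin{multline}\label{second}
\sum_j\E|\sigma_j(t)|_S^2=\sum_j|Ce^{At}y_j(0)|_S^2+N|\hat Ce^{\hat At}m(0)|_S^2\\
+\sum_j\E\int_0^t\Big(\frac{N-1}N|Ce^{A(t-u)}\sigma_j(u)|_S^2+\frac1N|\hat Ce^{\hat A(t-u)}\sigma_j(u)|_S^2\Big)du.
\end{multline}
Fix $0<t<t'$. Integrating \eqref{second} and using \eqref{equiv}, we find for every form $S$ that
\[
\Sigma_{t'}(S)\ge c\,\Sigma_t\big(S+S[\fG]+N^{-1}S[\fH]\big).
\]
By (A2), $\fG$ generates $\fA$. Iterating over boundedly many intermediate times therefore gives
\[
\Sigma_{t'}(S)\ge c\,\Sigma_t(S[\fA]),\qquad\Sigma_{t'}(S)\ge c\,\Sigma_t\big((N^{-1}\mathcal L)^jS\big)\quad(j<n^2).
\]
We apply, in order, the isometry for $\tilde z$, the first of these inequalities, and the second together with the last claim of Lemma \ref{perron}:
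\[
N^2\E\|\tilde z\|_*^2\ge c\,\Sigma_{3/4}(P_*[\fH])\ge c\,\Sigma_{1/2}(\mathcal LP_*)\ge c\,\Sigma_{1/4}(\bar P).
\]
Since $C^{-1}\in\fA$, we have $\bar P[\fG]\ge c\bar P$. The first line of \eqref{second} then gives $\Sigma_{1/4}(\bar P)\ge cN^2r(\bx)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{disp}]
The input $z$ depends on all the noises. We approximate it by a process with few possible paths, and prove a bound that holds for all those paths at once.

\emph{Step 1: discretization.} Divide $[0,\tau]$ into $\lceil N^{4\kappa}\rceil$ equal intervals. For the seminorm $|\cdot|_P$, take an $N^{-\kappa}$-net of the ball of radius $N^{4\kappa}$ that contains $0$ and has at most $N^L$ points. On each interval, let $z^\circ-\E z$ be the net point nearest to the value of $\tilde z$ at the left endpoint. The process $z^\circ$ is adapted. Lemma \ref{noise} and $r(\bx)\le N^\kappa$ give
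\begin{equation}\label{approx}
\E\int_0^\tau|z-z^\circ|_P^2\,dt\le L\big(N^{-4\kappa}r(\bx)^2+N^{-2\kappa}+N^{-8\kappa}r(\bx)^4\big)\le LN^{-2\kappa}.
\end{equation}
The paths of $z^\circ$ lie in a deterministic set $\mathcal Z$ with $\log|\mathcal Z|\le LN^{4\kappa}\log N$. Each $f\in\mathcal Z$ satisfies $\|f\|_*\le LN^{4\kappa}$.

\emph{Step 2: a deterministic input.} Fix $k\in\mathcal K$ and write $p=p_k$. By averaging over pairings, choose $\lfloor N/2\rfloor$ disjoint pairs $(i,j)$ such that
\begin{equation}\label{pairs}
\sum_{(i,j)}|v_i-v_j|_k^p\ge N\mathcal D_k(\bx)/3.
\end{equation}
Replace $z$ in \eqref{weq}, where now $K=0$, by $f\in\mathcal Z$. The solution at time $\tau$ is $w_j[f]=\Phi_jv_j+\zeta_j$, where the pairs $(\Phi_j,\zeta_j)$ are i.i.d. The variables $\mathcal Y_{ij}(f)=|w_i[f]-w_j[f]|_k^p$ are independent over the chosen pairs.

Put $T_j(v)=\Phi_jv+\zeta_j$. Then
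\[
\Phi_1(v-v')=\big(T_1(v)-T_2(v')\big)+\big(T_2(v')-T_3(v)\big)+\big(T_3(v)-T_1(v')\big).
\]
Up to sign, the three brackets have the same law. So \eqref{growth} gives
\begin{equation}\label{m1}
\E\mathcal Y_{ij}(f)\ge\tfrac19c_0e^{p\gamma\tau}|v_i-v_j|_k^p.
\end{equation}
This is why a common input cannot cancel the growth of the dispersion.

Next, $\zeta_j$ is the terminal value of the centered solution of $d\zeta=A\zeta\,dt+(C\zeta+f)dW_j$, $\zeta(0)=0$. Hence
\[
\E|\zeta_j|_k^2\ge c\int_0^\tau\E|C\zeta+f|_k^2\,dt\ge c\|f\|_k^2,\qquad\E|\zeta_j|_k^4\le L\|f\|_k^4.
\]
H\"older's inequality gives $\E|\zeta_i-\zeta_j|_k^p\ge c\|f\|_k^p$, and therefore
\begin{equation}\label{m2}
\E\mathcal Y_{ij}(f)\ge c\|f\|_k^p-L\big(|v_i|_k^p+|v_j|_k^p\big).
\end{equation}

\emph{Step 3: concentration.} By \eqref{compare} and $|v_j|_{\bar P}\le2Nr(\bx)$, we have $|v_j|_k\le2N^{1/p-\epsilon+\kappa}$. With \eqref{typical} and the choice of $\kappa$, this gives
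\[
\frac1{N^2}\sum_{(i,j)}\E\mathcal Y_{ij}(f)^2\le L\big(N^{-p\epsilon+2\kappa}+N^{-1+16\kappa}\big)\le LN^{-8\kappa}.
\]
For a sum of independent nonnegative variables $\mathcal Y$, the probability of falling $u$ below the mean is at most $\exp(-u^2/(2\sum\E\mathcal Y^2))$. This follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Take $u=N^{1-\kappa}$ and a union bound over $\mathcal Z$. Outside an event of probability $\exp(-cN^{6\kappa})$,
\begin{equation}\label{conc}
\frac1N\sum_{(i,j)}\mathcal Y_{ij}(f)\ge\frac1N\sum_{(i,j)}\E\mathcal Y_{ij}(f)-N^{-\kappa}\qquad\text{for all }f\in\mathcal Z.
\end{equation}

\emph{Step 4: the true input.} The process $z^\circ-\E z$ is an adapted step process with finitely many values. Substituting $f=z^\circ$ in $w_j[f]$ therefore gives the solution driven by $z^\circ$. By \eqref{approx}, $\E|w_j(\tau)-w_j[z^\circ]|_k^2\le LN^{-2\kappa}$. Outside an event of probability $LN^{-c}$, we thus have $\|z-z^\circ\|_k\le1$ and $\frac1N\sum_j|w_j(\tau)-w_j[z^\circ]|_k^p\le N^{-\kappa p/2}$. Since $x_j-w_j$ does not depend on $j$, and $p\le2$, it follows that
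\[
\frac1N\sum_{(i,j)}\mathcal Y_{ij}(z^\circ)\le4\mathcal D_k(\bx(\tau))+4N^{-\kappa p/2}.
\]
Combine this with \eqref{conc}. Then \eqref{m1} and \eqref{pairs} give \eqref{d1}, while \eqref{m2} and \eqref{typical} give \eqref{d2}.
\end{proof}

\section{Proof of Lemma \ref{ball}}

A \emph{word} is a finite sequence of the letters $\bA,\bC_1,\dots,\bC_N$. It acts on configurations as their product.

\emph{Step 1: a connecting word.} Let $|\bu|=|\bx|=1$. Some $i$ has $|u_i|\ge1$. By \eqref{pyth} and (A2), some $j$ has $|\sigma_j|\ge c$, and $\bC_j\bx=\sigma_j^{[j]}$. Fix a finite spanning family of products as in Lemma \ref{connected}. By irreducibility and compactness, some member $Y$ of this family satisfies $|u_i^TY\sigma_j|\ge c|u_i||\sigma_j|$.

From \eqref{centered},
\[
\bC_{j''}\bA^qv^{[j']}=\big((\mathbf 1_{\{j''=j'\}}CA^q+N^{-1}H_q)v\big)^{[j'']}.
\]
Apply the factors of $Y$ from right to left. Keep the current position for a factor $C$ or $CA$, and change it for a factor $H_0$ or $H_1$. There are $h\ge2$ changes, so for $N\ge3$ we can end in position $i$. The resulting vector is $N^{-h}(Y+O(1/N))\sigma_j$. Hence there are constants $k_0$ and $b_0>0$ such that some word $\mathcal W$ of length at most $k_0$ satisfies
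\begin{equation}\label{word}
|\langle\bu,\mathcal W\bx\rangle|\ge\varepsilon_N,\qquad\varepsilon_N=N^{-b_0}.
\end{equation}
In particular there is no nontrivial common invariant subspace.

\emph{Step 2: expansion.} Let $\upsilon$ be uniform on $(0,1)$ and independent of the noises. Put $\theta=\varepsilon_N^2\upsilon^2$ and $q=8k_0+4$. Picard iteration and \eqref{bdd} give
\[
\langle\bu,X(\theta)\bx\rangle=\mathcal P+\mathcal R,\qquad\mathcal P=\sum_{\mathcal W}\langle\bu,\mathcal W\bx\rangle I_{\mathcal W}(\theta),\qquad\E\mathcal R^2\le L\varepsilon_N^{2q+2}.
\]
The sum is over words of length at most $q$, and $I_{\mathcal W}$ is the corresponding iterated It\^o integral. Let $\operatorname{wt}\mathcal W$ be the length of $\mathcal W$ plus the number of its letters $\bA$. By Brownian scaling, the family $I_{\mathcal W}(\theta)$ has the same law as $\varepsilon_N^{\operatorname{wt}\mathcal W}I_{\mathcal W}(\upsilon^2)$, and also as $(\varepsilon_N\upsilon)^{\operatorname{wt}\mathcal W}I_{\mathcal W}(1)$.

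Integrals with different sequences of noise indices are orthogonal. For a fixed sequence of $l$ noise indices, the chaos kernels of the $I_{\mathcal W}(\upsilon^2)$ are multiples of distinct monomials in the $l+1$ time gaps. The total time $\upsilon^2$ varies, so these monomials are linearly independent. Their Gram matrix depends only on $l$ and $q$. Thus \eqref{word} gives
\[
\E\mathcal P^2\ge c\sum_{\mathcal W}\varepsilon_N^{2\operatorname{wt}\mathcal W}\langle\bu,\mathcal W\bx\rangle^2\ge c\,\varepsilon_N^{4k_0+2}.
\]

\emph{Step 3: small values.} The Carbery--Wright inequality \cite[Theorem 8]{CW} applies to a polynomial $\mathcal P$ of degree at most $d_0$ in a log-concave random vector of any dimension. It states that
\[
\PP\big(|\mathcal P|\le\alpha(\E\mathcal P^2)^{1/2}\big)\le Ld_0\alpha^{1/d_0},
\]
with an absolute constant $L$. In law, our $\mathcal P$ is an $L^2$ limit of polynomials of degree at most $2q$ in $\upsilon$ and finitely many independent Gaussian variables. The inequality therefore holds for it with $d_0=2q$. It gives $\PP(|\mathcal P|\le2\varepsilon_N^{q/2})\le L\varepsilon_N^{1/8}$. Also $\PP(|\mathcal R|>\varepsilon_N^{q/2})\le L\varepsilon_N^{q+2}$. The lemma follows with $b=b_0q/2$. \qed

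\end{document}
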